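# Threshold Equilibria of the Infinite-Horizon Content Diffusion Game: Existence for Arbitrary Providers and an Exact Uniqueness Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms sell visibility to content providers, who compete for a shared audience. De Pellegrini, Reiffers and Altman modeled this competition as a differential game with linear promotion costs. They found a threshold equilibrium for identical providers, stated that it is the only symmetric equilibrium, and conjectured that threshold equilibria exist for arbitrary providers.

We prove the conjecture in its original setting, the infinite horizon with feedback on the total viewcount, for all popularities, costs and discount rates. Our construction also decides uniqueness: either its output is the only stationary feedback equilibrium, or there is a continuum of threshold equilibria. Identical providers who promote fall in the second case. The earlier uniqueness statement therefore fails for feedback strategies, although the earlier equilibrium is the best one for every provider.

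For open-loop strategies we prove existence, uniqueness and threshold form, for all parameters and every horizon. For feedback strategies the infinite horizon cannot be dropped: for every $N\ge4$ we exhibit undiscounted finite-horizon games with $N$ providers that have no threshold equilibrium, even with time-dependent thresholds.

## I. Introduction

A provider who posts a video can pay the platform to place it higher in recommendation lists. When several videos serve the same need, as clips of one sports event do, a viewer won by one provider is lost to the others. Promotion becomes less productive as the audience is used up, so each provider must decide when to stop paying.

De Pellegrini, Reiffers and Altman [1] cast this decision as a differential game. Their main theorem concerns identical providers on an infinite horizon. It gives an equilibrium in which everyone promotes at full rate until the total viewcount reaches an explicit level $x^*$, and it asserts that no other symmetric equilibrium exists.

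Real providers differ in popularity, fees and patience. We ask whether threshold rules still form an exact equilibrium, and when that equilibrium is unique. The answers depend on whether providers watch the viewcount (*feedback*) or fix a schedule in advance (*open loop*). With feedback, promotion by rivals raises the incentive to promote. This drives our existence proof, and it also lets a group sustain a campaign that none of its members would continue alone.

The paper is organized as follows. Sec. II discusses earlier work and Sec. III gives the model. Sec. IV characterizes best responses. Secs. V and VI treat identical and arbitrary providers on the infinite horizon. Sec. VII treats deadlines and open-loop play. Examples and conclusions follow.

## II. Related works

Besides the symmetric theorem [1, Thm. 2], the paper [1] gives approximate equilibria for vanishing discounts, equal popularities and strictly ordered costs. Its conclusions conjecture that threshold equilibria exist for all popularities and costs, and leave the finite-horizon equilibria open.

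Altman [2] studied a finite-state stochastic version of the competition, together with an open-loop variant. Altman, Jain and Hayel [3] showed that this stochastic game has pure equilibria, which need not be unique and are ordered by performance. Multiplicity in popularity games was thus observed there. Without discounting, such a game splits into independent one-shot games, one per viewcount. With discounting, these games are coupled through continuation values that differ between players, and our analysis must control that coupling.

Time-threshold equilibria occur in the acquisition games of [4], [5], where agents race to make a first contact under a different cost structure. Open-loop advertising of new products is studied in [6]. Using cumulative effort as the state, as we do in Lemma 4, is familiar from innovation races [7].

Jaakkola and Wagener [8] develop a theory of discontinuous Markov strategies and find all symmetric equilibria of a climate game. Expressing a bang-bang best response through the value rather than its derivative is a device used in strategic experimentation [9]. Our arguments with groups borrow from threshold cascades [10] and games with complementarities [11]. Bressan and Shen [12] showed that finite-horizon Hamilton–Jacobi systems of games can be ill-posed.

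*Novel contributions:* for the game of [1] we obtain:

- exact threshold feedback equilibria on the infinite horizon for all parameters, with a necessary and sufficient test for uniqueness among stationary feedback equilibria (Theorem 2, the main result);
- all threshold feedback equilibria under the hypotheses of [1, Thm. 2], which corrects its uniqueness assertion (Theorem 1);
- a unique open-loop equilibrium for all parameters and horizons (Theorem 3);
- undiscounted finite-horizon games with $N\ge4$ and no threshold feedback equilibrium (Theorem 4).

## III. System Model

There are $N\ge2$ providers. The fraction $x_i$ of viewers won by provider $i$ obeys $\dot x_i=\lambda_iu_i(1-x)$, where $x=\sum_jx_j$ and $\lambda_i>0$. The acceleration $u_i$ lies in $[u_{\min},u_{\max}]$, with $0<u_{\min}<u_{\max}$. It costs $\gamma_i(u_i-u_{\min})$ per unit time, with $\gamma_i>0$. We allow the two bounds to depend on $i$.

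| Symbol | Meaning |
|---|---|
| $y=1-x$ | remaining audience |
| $b_i=\lambda_iu_i\in[m_i,M_i]$ | rate of provider $i$ |
| $c_i=\gamma_i/\lambda_i$ | cost per unit of rate |
| $a=\sum_jb_j$, $\ a_{-i}=a-b_i$ | total rate, rivals' rate |
| $A=\sum_jm_j$ | total rate without promotion |
| $p_i\ge0$ | discount rate |
| $\tau\in(0,\infty]$ | horizon |

### A. Game model

*Players:* the providers. We say that $i$ *promotes* when $b_i=M_i$ and *is idle* when $b_i=m_i$.

*Utilities:* the state obeys $\dot y=-ay$. Player $i$ maximizes the negative of the cost in [1], namely
$$\int_0^\tau e^{-p_it}f_i(y,b_i)\,dt,\qquad f_i(y,\beta)=\beta y-c_i(\beta-m_i).$$

*Strategies:* in Secs. IV–VI, $\tau=\infty$ and a strategy is a Borel function $b_i:(0,1]\to[m_i,M_i]$ of $y$. Strategies that agree almost everywhere are identified. Each profile generates a unique path from $y_0$, given by $t=\int_{y(t)}^{y_0}dv/(va(v))$.

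**Definition 1.** A profile is a *feedback equilibrium* if each strategy is a best response to the others from every $y_0\in(0,1]$. The *threshold strategy* $\theta_i\in(0,1]$ promotes for $y>\theta_i$ and is idle otherwise.

Every path is strictly decreasing, so a time-dependent deviation can be rewritten as a function of $y$. Such deviations are therefore covered by the definition.

## IV. Best response analysis

Fix a profile and let $W_i(y)$ be the utility of $i$ from state $y$:
$$W_i(y)=\int_0^y\exp\Big(-p_i\int_v^y\frac{dw}{wa(w)}\Big)\frac{f_i(v,b_i(v))}{va(v)}\,dv .$$
This depends only on the profile below $y$. If $p_i=0$, then $W_i$ may be identically $-\infty$, and we read $p_iW_i$ as $0$. When finite, $W_i$ is locally Lipschitz and
$$ayW_i'=f_i(y,b_i)-p_iW_i\quad\text{a.e.}\tag{1}$$

For $\alpha>0$ define the *incentive*
$$G_i(y,\alpha)=p_iW_i(y)-c_im_i+\alpha(y-c_i).$$
Then (1) reads
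$$y-c_i-yW_i'=G_i(y,a_{-i})/a.\tag{2}$$

The function $F_i(y)=\max_\beta f_i(y,\beta)$ is positive and strictly increasing. Since paths decrease, $p_iW_i(y)<F_i(y)$. For $y\le c_i$ we have $F_i(y)=m_iy$, so for every profile
$$G_i(y,\alpha)<0\quad\text{if }y\le c_i.\tag{3}$$

**Lemma 1.** *The strategy $b_i$ is a best response from every state if and only if, for a.e. $y$,*
$$b_i(y)=\begin{cases}M_i&\text{if }G_i(y,a_{-i}(y))>0,\\ m_i&\text{if }G_i(y,a_{-i}(y))<0.\end{cases}\tag{4}$$

*Proof.* Either condition makes $W_i$ finite: a best response earns at least as much as idling, and (3)–(4) force idling near $0$.

Let $\tilde b_i$ be a deviation, with path $\tilde y$ and utility $\tilde W_i$. The path is locally bi-Lipschitz, so (1) gives, for a.e. $t$,
$$\frac{d}{dt}\big[e^{-p_it}W_i(\tilde y)\big]=-e^{-p_it}\big[f_i(\tilde y,b_i)+(\tilde b_i-b_i)\tilde yW_i'(\tilde y)\big].$$
Moreover $e^{-p_it}W_i(\tilde y(t))\to0$, because $W_i$ is bounded if $p_i>0$ and $W_i(0+)=0$ if $p_i=0$. Integrating and using (2),
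$$\tilde W_i(y_0)-W_i(y_0)=\int_0^\infty e^{-p_it}\,\frac{(\tilde b_i-b_i)\,G_i(\cdot,a_{-i})}{a}\Big|_{\tilde y(t)}\,dt .$$
Under (4) the integrand is nonpositive. If (4) fails on a set of positive measure, correcting $b_i$ on a compact subset of positive measure gives a strict gain from $y_0=1$. ∎

**Lemma 2.** *Let $b_i$ be a best response from every state, or a threshold strategy with $\theta_i\ge\min(c_i,1)$. Then $W_i$ is increasing. If $G_i(y,\alpha)\ge0$, then for all $\alpha'\ge\alpha$ and $y'>y$,*
$$G_i(y,\alpha')\ge0\quad\text{and}\quad G_i(y',\alpha')>0.$$

*Proof.* For a best response, (2) and (4) give
$$yW_i'=\max_\beta\Big[y-c_i-\frac{G_i(y,a_{-i})}{\beta+a_{-i}}\Big]=\max_\beta\frac{f_i(y,\beta)-p_iW_i}{\beta+a_{-i}},$$
which is positive because $p_iW_i<F_i$. For the threshold strategy, $y\mapsto f_i(y,b_i(y))$ is positive and increasing. It therefore exceeds $p_iW_i(y)$, and (1) gives $W_i'>0$. Finally, $G_i(y,\alpha)\ge0$ implies $y>c_i$ by (3), and both inequalities follow from the definition of $G_i$. ∎

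For a set $S$ of players, write $G_i[y,S]$ for the incentive of $i$ when her rivals in $S$ promote and the others are idle:
$$G_i[y,S]=G_i\Big(y,\sum_{j\in S\setminus\{i\}}M_j+\sum_{j\notin S\cup\{i\}}m_j\Big).$$

**Lemma 3.** *Let $0=\vartheta_0<\vartheta_1\le\dots\le\vartheta_K<\vartheta_{K+1}=1$ and $\emptyset=S_0\subsetneq\dots\subsetneq S_K$. Consider the threshold profile in which exactly the players of $S_k$ promote on $(\vartheta_k,\vartheta_{k+1}]$. It is a feedback equilibrium if*

*(a) $G_i[\vartheta_k,S_k]\ge0$ for $1\le k\le K$ and $i\in S_k\setminus S_{k-1}$;*

*(b) $G_i[y,S_k]\le0$ for $0\le k\le K$, $i\notin S_k$ and $\vartheta_k<y<\vartheta_{k+1}$.*

*If the $\vartheta_k$ are distinct, these conditions are also necessary.*

*Proof.* By (a) and (3), every threshold is at least $\min(c_i,1)$, so Lemma 2 applies. Above the threshold $\vartheta_k$ of player $i$, all of $S_k$ promotes, so (a) makes her incentive positive there. Below her threshold it is a.e. nonpositive by (b). Hence (4) holds. Necessity follows from (4) and the continuity of $G_i$. ∎

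The functions involved are explicit. On the first interval, $W_i=m_iy/(p_i+A)$. There $G_i(y,\alpha)$ has the sign of $y-\rho_i(\alpha)$, where
$$\rho_i(\alpha)=\frac{c_i(\alpha+m_i)}{\alpha+p_im_i/(p_i+A)}\tag{5}$$
is strictly decreasing in $\alpha$. On a later interval the rates are constant, and for $p_i>0$ equation (1) gives
$$W_i(y)=L_i(y)+\big(W_i(\vartheta_k)-L_i(\vartheta_k)\big)\Big(\frac{\vartheta_k}{y}\Big)^{p_i/a},\qquad L_i(y)=\frac{b_iy}{p_i+a}-\frac{c_i(b_i-m_i)}{p_i}.\tag{6}$$
For $p_i=0$, the incentive does not involve $W_i$.

## V. Symmetric Nash Equilibria

Let all players have the same parameters, and drop the index. Put
$$y_*=\rho\big((N-1)M\big)\;<\;y^*=\rho\big((N-1)m\big)=\frac{c\,(p+Nm)}{p+(N-1)m}.$$
The threshold of [1] is $x^*=1-y^*$, and the hypothesis of [1, Thm. 2] is $y^*<1$.

**Theorem 1 (Identical providers).** *Let $\tau=\infty$ and $y^*<1$.*

*i. Every feedback equilibrium is symmetric.*

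*ii. The common threshold $\theta$ is a feedback equilibrium if and only if $y_*\le\theta\le y^*$.*

*iii. From every state, the threshold $y^*$ gives each player at least as much as any other feedback equilibrium.*

*Proof.* i. Fix $i,j$ and let $\Delta=W_i-W_j$. On $(0,c]$ everyone is idle, so $\Delta=0$. Above $c$, rule (4) gives a.e.
$$0\le(b_i-b_j)\big(G_i(y,a_{-i})-G_j(y,a_{-j})\big)=(b_i-b_j)\big(p\Delta-(b_i-b_j)(y-c)\big).$$
Thus $|b_i-b_j|(y-c)\le p|\Delta|$, and (1) yields $ay|\Delta'|\le2p|\Delta|$. Gronwall's inequality gives $\Delta=0$, and so $b_i=b_j$ a.e.

ii. Apply Lemma 3 and (5). Condition (b) says $\theta\le y^*$, which excludes $\theta=1$. Condition (a) says $\theta\ge y_*$.

iii. Let $W^*,G^*$ belong to the threshold $y^*$. Let $b,W,G$ belong to another equilibrium, which is symmetric by i. Put $D=W^*-W$, so that $D=0$ on $(0,c]$. It suffices to show that $D'\ge0$ a.e. on $\{D<0\}$.

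For $y<y^*$, equation (1) gives
$$NyD'=(cm-pW^*)\Big(\frac1m-\frac1b\Big)-\frac{pD}{b}.$$
Here $cm-pW^*(y)\ge cm-pW^*(y^*)=(N-1)m(y^*-c)>0$, so the claim holds in this range.

For $y>y^*$ with $D(y)<0$, Lemma 2 gives $G(y,a_{-i})\ge G^*(y,a_{-i})>0$. Hence $b=M$ and $NMyD'=-pD\ge0$ at a.e. such $y$. ∎

**Remark 1.** Part ii contradicts the uniqueness assertion of [1, Thm. 2] in the feedback setting where it is derived. The argument there relies on [1, Lemma 3], which assumes that the rivals stop no later than the tagged player and makes her indifferent at her switch. When all players stop together, her incentive jumps at the switch, and she need not be indifferent on either side.

## VI. Asymmetric Nash Equilibria

For arbitrary parameters we build the profile from small $y$ upwards, that is, backwards in time.

**Construction.** Start with $k=0$, $\vartheta_0=0$ and $S_0=\emptyset$. At stage $k$:

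1. Keep the profile already built below $\vartheta_k$, let exactly $S_k$ promote above it, and compute the incentives.
2. Call a nonempty group $B$, disjoint from $S_k$, *ready at $y$* if $G_i[y,S_k\cup B]\ge0$ for all $i\in B$.
3. If no group is ready at any positive $y\in[\vartheta_k,1)$, stop with $K=k$ and $\vartheta_{K+1}=1$.
4. Otherwise let $\vartheta_{k+1}$ be the least such $y$. Choose a group $B_{k+1}$ that is ready there, taking a singleton whenever one is ready. Set $S_{k+1}=S_k\cup B_{k+1}$.

The least $y$ exists and is positive, by continuity and (3). At most $N$ groups are chosen.

**Theorem 2 (Existence and uniqueness test).** *Let $\tau=\infty$, with arbitrary $\lambda_i,\gamma_i>0$ and $p_i\ge0$.*

*i. The construction yields a feedback equilibrium in threshold strategies.*

*ii. If every chosen group is a singleton, this is the only feedback equilibrium among all Borel profiles.*

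*iii. Otherwise there is a continuum of feedback equilibria in threshold strategies.*

*Proof.* i. Later stages do not change the $W_i$ on $(0,\vartheta_{k+1}]$. Hence condition (a) of Lemma 3 is just the readiness of the chosen groups. Condition (b) holds because $G_i[y,S_k]=G_i[y,S_k\cup\{i\}]$ and no singleton is ready on $(\vartheta_k,\vartheta_{k+1})$.

ii. Write $B_l=\{i_l\}$, and let $b$ be the constructed profile. Let $\hat b$ be any feedback equilibrium, with incentives $\hat G_i$. Let $\bar y\le1$ be the largest number such that $\hat b=b$ a.e. on $(0,\bar y)$. By (3) and (4), $\bar y>0$. Suppose that $\bar y<1$, and take $k$ with $\vartheta_k\le\bar y<\vartheta_{k+1}$. The incentives of the two profiles agree on $(0,\bar y]$.

We first show, by induction on $l\le k$, that under $\hat b$ player $i_l$ promotes a.e. above $\vartheta_l$. By the induction hypothesis, all of $S_{l-1}$ promotes there. Also
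$$\hat G_{i_l}[\vartheta_l,S_{l-1}]=G_{i_l}[\vartheta_l,S_l]\ge0.$$
Lemma 2 makes her incentive positive a.e. above $\vartheta_l$, whatever the remaining players do. So she promotes by (4).

We next show that the players outside $S_k$ are idle just above $\bar y$. No group is ready at $\bar y$ in stage $k$. Hence every nonempty $B$ disjoint from $S_k$ has a member $i$ with $\hat G_i[\bar y,S_k\cup B]<0$. These finitely many strict inequalities persist on some interval $(\bar y,\bar y+\varepsilon)$. For $y$ in this interval put
$$B(y)=\{i\notin S_k:\hat b_i(y)>m_i\}.$$
For a.e. $y$, each $i\in B(y)$ has $\hat G_i(y,\hat a_{-i}(y))\ge0$ by (4). All players outside $S_k\cup B(y)$ are idle, so Lemma 2 gives $\hat G_i[y,S_k\cup B(y)]\ge0$ for every $i\in B(y)$. This forces $B(y)=\emptyset$.

Thus $\hat b=b$ a.e. on an interval to the right of $\bar y$, a contradiction.

iii. Suppose that $B_{k+1}$ is not a singleton. Then at stage $k$ we have $G_i[\vartheta_{k+1},S_k]<0$ for all $i\notin S_k$. For all small $\varepsilon>0$, these inequalities persist up to $\vartheta_{k+1}+\varepsilon<1$. By Lemma 2, applied to the stage-$k$ profile, $B_{k+1}$ is still ready at that level. Admit it there instead, and resume the construction. Conditions (a) and (b) hold as in i, and different values of $\varepsilon$ give different profiles. ∎

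Each alternative occurs on a nonempty open set of parameters.

**Corollary 1.** *Let $\tau=\infty$.*

*i. If the intervals $[c_i,\;c_iA/(A-m_i)]$ are pairwise disjoint, the feedback equilibrium is unique.*

*ii. There is a continuum of threshold feedback equilibria if*
$$\max_i\rho_i\Big(\sum_{j\ne i}M_j\Big)<\min\Big\{1,\ \min_i\rho_i(A-m_i)\Big\}.$$
*This holds near every symmetric game with $y^*<1$.*

*Proof.* i. Let a ready group at $y$ contain $i\neq j$, with $c_i<c_j$. By (3), $y>c_j>c_iA/(A-m_i)$. Since $W_i\ge0$,
$$G_i[y,S_k]\ge(A-m_i)(y-c_i)-c_im_i>0,$$
so $\{i\}$ is ready too. Hence only singletons are chosen.

ii. By (5), at stage $0$ the group of all players becomes ready below $1$ and strictly before any singleton. ∎

**Remark 2.** One need not examine all groups. At stage $k$, let $y_i(B)$ be the first level in $[\vartheta_k,1)$ with $G_i[y,S_k\cup B]\ge0$, or $1$ if there is none. By Lemma 2, $B$ is ready from $\max_{i\in B}y_i(B)$ onwards, and $y_i(B)$ does not increase when $B$ grows.

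Start from all remaining players and repeatedly delete a member with the largest $y_i(B)$. When a member of an earliest ready group is first deleted, the current group contains that group, and so is ready no later. Thus $\vartheta_{k+1}$ is the smallest readiness level encountered. The whole construction takes $O(N^3)$ scalar root searches.

## VII. Finite horizon case

### A. Open-loop strategies

Fix $y_0\in(0,1]$ and $\tau\in(0,\infty]$. A strategy is now a measurable function of time, again up to null sets. Put
$$h_i(t)=\int_t^\tau e^{-p_i(r-t)}y(r)\,dr .$$

**Lemma 4.** *An open-loop control $b_i$ is a best response if and only if, a.e., it equals $M_i$ where $y-m_ih_i>c_i$ and $m_i$ elsewhere.*

*Proof.* Let $\mu$ be the measure $e^{-p_it}(p_i+a_{-i})\,dt$, with an additional atom $e^{-p_i\tau}$ at $\tau$ if $\tau<\infty$. It does not depend on $b_i$. Define
$$\sigma_i(t)=y(t)-c_i-q_i(t),\qquad q_i(t)=\int_t^\tau e^{-p_i(r-t)}b_iy\,dr .$$
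Integrating the derivative of $e^{-p_ir}y(r)$ gives $\int_{[t,\tau]}y\,d\mu=e^{-p_it}(y-q_i)(t)$. In particular, the revenue is $y_0-\int y\,d\mu$.

A deviation $\tilde b_i$ has path $ye^{-D}$, where $D(t)=\int_0^t(\tilde b_i-b_i)$. For controls of finite cost, Fubini's theorem shows that its gain is
$$\int_0^\tau e^{-p_it}\sigma_i\,(\tilde b_i-b_i)\,dt-\int y\,(e^{-D}-1+D)\,d\mu .$$
The last integral is nonnegative, and it is of second order for small perturbations with bounded support. So $b_i$ is optimal exactly when it promotes on $\{\sigma_i>0\}$ and idles on $\{\sigma_i<0\}$. Controls of infinite cost, which require $\tau=\infty$, are not optimal and violate this rule, since $\sigma_i\to-c_i$.

Now put $\hat\sigma_i=y-c_i-m_ih_i$. Both functions strictly decrease:
$$\dot\sigma_i=-a_{-i}y-p_iq_i,\qquad \dot{\hat\sigma}_i=-(a-m_i)y-p_im_ih_i .$$
The sign rule for either one makes $b_i$ promote up to some finite $t_i\in[0,\tau]$ and idle afterwards. Then $\sigma_i=\hat\sigma_i$ from $t_i$ on, and both are positive before $t_i$. Hence the two rules are equivalent. ∎

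**Theorem 3 (Open-loop equilibrium).** *For all parameters, every $y_0$ and every $\tau\in(0,\infty]$, there is exactly one open-loop Nash equilibrium. In it, each provider promotes on an initial time interval, possibly empty, and is idle afterwards. If $\tau$ increases, the set of providers who promote at a given viewcount can only shrink.*

*Proof.* Use $y$ as the independent variable and write $Y=y(\tau)$, with $Y=0$ if $\tau=\infty$. By Lemma 4, equilibria correspond to solutions on $(Y,y_0]$ of
$$ah_i'=1-\frac{p_ih_i}{y},\qquad h_i(Y)=0,\qquad b_i=\begin{cases}M_i&\text{if }y-m_ih_i>c_i,\\ m_i&\text{otherwise,}\end{cases}\tag{7}$$
whose duration $T(Y)=\int_Y^{y_0}dy/(ya(y))$ equals $\tau$.

*Step 1: (7) has exactly one solution for each $Y\in[0,y_0)$.* For any admissible $a(\cdot)$, the linear equation for $h_i$ has exactly one solution vanishing at $Y$. This includes $Y=0$, since no nonzero homogeneous solution tends to $0$ there. The integral defining $h_i$ gives $0<h_i\le y/(p_i+A)$ for $y>Y$. Hence $0<h_i'\le1/A$, and $y-m_ih_i$ increases with slope at least $1-m_i/A>0$.

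So each player switches at most once. The solution is obtained, uniquely, by integrating upwards with constant rates from one crossing to the next. This settles the case $\tau=\infty$.

*Step 2: comparison.* Let $Y<\tilde Y$, and let $d_i=h_i-\tilde h_i$ be the difference of the corresponding solutions. Then $d_i(\tilde Y)>0$. As long as all the $d_j$ are positive, (7) gives $b_j\le\tilde b_j$ for all $j$, so $a\le\tilde a$. Since $1-p_ih_i/y>0$,
$$d_i'=\frac{1-p_ih_i/y}{a}-\frac{1-p_i\tilde h_i/y}{\tilde a}\ge-\frac{p_i}{y\tilde a}\,d_i .$$
Thus no $d_i$ reaches zero, and $b_j\le\tilde b_j$ on all of $(\tilde Y,y_0]$. In particular, $T$ is strictly decreasing.

*Step 3: continuity.* Let $Y_n\to Y\in(0,y_0)$. Along a subsequence the switching levels converge. Then the rates converge a.e. and the $h_i$ converge locally uniformly. The limit solves (7), because each $y-m_ih_i$ is strictly increasing. By Step 1, every such limit is the solution for $Y$, so $T(Y_n)\to T(Y)$.

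Finally, $T(Y)$ lies between $\log(y_0/Y)/\sum_jM_j$ and $\log(y_0/Y)/A$. It therefore takes every value in $(0,\infty)$ exactly once. The last assertion of the theorem follows from Step 2. ∎

For identical players and $\tau=\infty$, system (7) switches at $y^*$. So the uniqueness assertion of [1] is true for open-loop strategies, and there it needs neither symmetry nor an infinite horizon.

### B. Feedback strategies

For $\tau<\infty$ we allow any Borel threshold $\theta_i:[0,\tau]\to[0,1]$. A control *conforms* to $\theta_i$ if, for a.e. $t$, it promotes when $y(t)>\theta_i(t)$ and idles when $y(t)<\theta_i(t)$. Any rate is allowed at equality, so paths may slide along a threshold. The Appendix shows that the state path exists and is unique, also when one player deviates.

A threshold profile is a *feedback equilibrium* if, from every initial time and state, there is a conforming play at which no player gains by changing her control while her rivals continue to conform.

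**Theorem 4 (Nonexistence with a deadline).** *Let $N\ge4$, $\lambda_i=1$, $p_i=0$, $u_{\min}=1$ and $u_{\max}=2$. Suppose that $2\gamma_k<\gamma_{k+1}$ for $k=1,2,3$, that $2\gamma_4<1$, and that $\gamma_k=1$ for $k\ge5$. If $N^{-1}\log(1/\gamma_1)<\tau<\infty$, there is no feedback equilibrium in time-dependent threshold strategies.*

The proof is in the Appendix. It follows a singularity created by the deadline, which each successive provider makes worse until the fourth cannot respond with a threshold.

## VIII. Numerical Results

We evaluate the closed forms for $N=2$, $\lambda_i=1$, $u_i\in[1,10]$ and $\tau=\infty$.

*Identical providers.* Take $p=1$ and $\gamma=1/2$. Then $y^*=3/4$ and $y_*=33/62$. The equilibrium of [1] stops at viewcount $1/4$, but every stopping level in $[1/4,\,29/62]$ is a feedback equilibrium. By (6), the utility from $x=0$ is about $0.306$ at the first endpoint and $0.263$ at the second.

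*Different costs.* Take $p_i=0$ and $\gamma_1\le\gamma_2<1/2$. Player 1 alone is ready at $2\gamma_1$, and the pair is ready at $1.1\gamma_2$. If $\gamma_2/\gamma_1\ge20/11$, the feedback equilibrium is unique, with thresholds $(2\gamma_1,\,1.1\gamma_2)$ in $y$. Otherwise every common threshold in $[1.1\gamma_2,\,2\gamma_1]$ is an equilibrium. In both cases the open-loop thresholds are $(2\gamma_1,\,2\gamma_2)$.

## IX. Conclusions

On the infinite horizon, the game always has an exact threshold feedback equilibrium, and the construction that finds it also decides uniqueness. The open-loop equilibrium is unique on every horizon. With both feedback and a deadline, threshold equilibria can fail to exist.

*Practical implications.* In the infinite-horizon model, providers with well separated costs per unit of rate behave predictably. Identical providers who monitor the viewcount may instead lock each other into longer campaigns. Committing to schedules in advance gives them the outcome of their best feedback equilibrium.

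*Future works.* Theorem 4 leaves open the finite-horizon feedback game with two or three providers, or with positive discounts. It also does not exclude equilibria that are not of threshold form.

## Appendix: Proof of Theorem 4

*Paths.* Replace each threshold rule by a Lipschitz ramp of width $1/l$, and let $l\to\infty$. Along a subsequence, the paths converge uniformly and the controls converge weakly. The limit is a conforming play. The same works if one player's control is prescribed.

A conforming player is at least as fast on a higher path as on a lower one. So if one player uses controls $b$ and $\tilde b$ against conforming rivals, then
$$\frac d{dt}(\log y-\log\tilde y)^+\le(\tilde b-b)^+ .\tag{8}$$
If all players conform, the left side is nonpositive. Hence paths are unique, and conforming paths are ordered and depend continuously on their initial point.

Suppose now that an equilibrium exists. Here $c_k=\gamma_k$, and we set $c_0=0$ and $c_5=1$.

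*Step 1: $c_k\le\theta_k(t)\le2c_k$ for a.e. $t$.* Consider an optimal control $b$ of player $k$. Once $y\le c_k$, replacing $b$ by $1$ does not lower the path, by (8), and it removes the nonpositive term $(b-1)(y-c_k)$ from the utility. So $b=1$ a.e. while $y<c_k$.

Suppose that $b<2$ on a set of positive measure where $y>2c_k$, and let $t_1$ be a density point of this set. Raise $b$ to $2$ on $[t_1,t_1+\delta]$, and let $\varepsilon\in(0,\delta]$ be the added effort. By (8), $\tilde y\ge e^{-\varepsilon}y$. Since $b/a\le2/5$, we have $\int_{t_1}^\tau by\,dt\le\frac25y(t_1)$. The gain is therefore at least
$$\varepsilon\big[e^{-\varepsilon}y(t_1+\delta)-\tfrac25y(t_1)-c_k\big],$$
which is positive for small $\delta$. So $b=2$ a.e. while $y>2c_k$.

If $\theta_k<c_k$ on a set of positive measure, choose $0<y_1<y_0<c_k$ and a density point $t_0$ of $\{\theta_k<y_1\}$. The equilibrium play from $(t_0,y_0)$ then promotes below $c_k$ on a set of positive measure, which is impossible. The upper bound follows in the same way.

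*Step 2: labels and switching conditions.* For $0\le k\le4$, call $\{2c_k<y<c_{k+1}\}$ *zone $k$*. There the equilibrium total rate is $N+k$, so the *label*
$$z_k=\log y-(N+k)(\tau-t)$$
identifies the path. Let $U(t,y)$ be the integral over $[t,\tau]$ of the equilibrium path from $(t,y)$. In zone $k$, the quantity $U-y/(N+k)$ is constant along paths, so
$$U=\frac{y}{N+k}+H_k(z_k)$$
for some function $H_k$. In particular, $H_0(z)=-e^z/N$.

Let $1\le k\le4$ and $n=N+k-1$. Consider an equilibrium play that starts at $(t_0,y_0)$ in zone $k$ and is in zone $k-1$ at time $t_1$. While $2c_{k-1}<y<c_{k+1}$, the rivals of $k$ have total rate $n-1$.

Let player $k$ use the rate $1+\eta(t)$ on $[t_0,t_1]$ and idle afterwards, and put $E=\int\eta\,dt$. For $E$ near its equilibrium value, $y(t_1)$ is still in zone $k-1$. Since $y_0-y(t_1)=\int_{t_0}^{t_1}(n+\eta)y\,dt$, her utility is
$$\frac{y_0}{n}+\frac{n-1}{n}\int_{t_0}^{t_1}\eta y\,dt-c_kE+H_{k-1}\big(\log y_0-n(\tau-t_0)-E\big).\tag{9}$$

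We have $y(t)\le y_0\exp\big(-(n+1)\int_{t_0}^t\eta\big)$, because $\eta\le1$. Hence $\int\eta y\,dt\le y_0\int_0^Ee^{-(n+1)s}ds$, with equality only if $\eta$ is a.e. the indicator of $[t_0,t_0+E]$. So in equilibrium she switches once, at the level $v=y_0e^{-(n+1)E}$, and $0<E<t_1-t_0$ by Step 1.

Write $z=z_{k-1}$ and $w=z_k$ for the labels of this path. Optimality in $E$ gives
$$H_{k-1}'(z+)\le\frac{n-1}{n}v-c_k\le H_{k-1}'(z-)\tag{10}$$
whenever these one-sided derivatives exist. Evaluating the labels and $U$ at the switch gives
$$\log v=(n+1)z-nw,\qquad H_k(w)=H_{k-1}(z)+\frac{v}{n(n+1)}.\tag{11}$$

Where $H_{k-1}$ is differentiable, (10) gives $v=\frac n{n-1}(c_k+H'_{k-1}(z))$, and (11) expresses $w$ as a function $\Omega_k(z)$. Where $H_{k-1}$ is smooth and $H''_{k-1}\le0$, differentiation yields
$$\Omega_k'=\frac1n\Big[n+1-\frac{H''_{k-1}}{c_k+H'_{k-1}}\Big]>0,\qquad H_k'(w)=-\frac v{n+1}+\frac{c_k+nH'_{k-1}(z)}{(n-1)\,\Omega_k'(z)}.\tag{12}$$

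We use the following special case twice. If $H_{k-1}(z)=-e^z/n$ and $Y=e^z<c=c_k$, then
$$\begin{gathered}
v=\frac{nc-Y}{n-1},\qquad \Omega_k'=\frac{(n+1)c-Y}{nc-Y}>1,\qquad H_k'=-\frac{nY}{(n^2-1)\,\Omega_k'},\\
H_k''=\frac{H_k'}{\Omega_k'}\Big[1-\frac{cY}{(nc-Y)((n+1)c-Y)}\Big]<0 .
\end{gathered}\tag{13}$$

*Step 3: a family of paths.* Let $Y(r)$ be the final state of the equilibrium path that starts at $y=1$ at time $r$. This function is continuous and nondecreasing, with $Y(0)\le e^{-N\tau}<c_1$ and $Y(\tau)=1$. Write $[r_-,r_+]=\{r:Y(r)=c_1\}$. For $r$ in a neighborhood of this interval, the path crosses zones $4,3,2,1$, and its labels $z_k(r)$ are continuous and nondecreasing. We work with these paths from now on.

*Step 4: $H_1''$ jumps down.* If $Y<c_1$, then $z_0=\log Y$ and (13) applies with $k=1$ and $n=N$.

Let $Y\ge c_1$. For $k=1$, formula (9) holds for every $\eta$ with $t_1=\tau$, where $H_0(z)=-e^z/N$ on all of $\mathbb R$. So player 1 promotes on an initial interval. A switch before $\tau$ would give $(N-1)v=Nc_1-Y$, hence $v\le Y$, which is impossible. She therefore promotes until $\tau$, so that $z_1=\log Y$ and $H_1(z_1)=-e^{z_1}/(N+1)$.

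Thus $z_1$ is a continuous, strictly increasing function of $Y$. At $\zeta_1=\log c_1$, equations (11) and (13) show that $H_1$ is $C^1$ and is smooth up to each side, with
$$H_1'(\zeta_1)=H_1''(\zeta_1+)=-\frac{c_1}{N+1},\qquad H_1''(\zeta_1-)=-\frac{c_1}{N+1}\cdot\frac{N^2-N-1}{N^2}.$$
Hence $H_1''(\zeta_1+)<H_1''(\zeta_1-)<0$.

*Step 5: $H_2'$ jumps down.* Take $k=2$ and $n=N+1$. Near $\zeta_1$, both $v$ and $\Omega_2$ are continuous, and (12) gives $0<\Omega_2'(\zeta_1-)<\Omega_2'(\zeta_1+)$. Also $c_2+nH_1'(\zeta_1)=c_2-c_1>0$. So at $\zeta_2=\Omega_2(\zeta_1)$ the function $H_2$ is continuous and smooth up to each side, and (12) gives
$$H_2'(\zeta_2+)<H_2'(\zeta_2-).\tag{14}$$
To the right of $\zeta_2$, (13) applies with $c=c_2$. Letting $Y\downarrow c_1$, we get
$$H_2''(\zeta_2+)<0,\qquad c_3+(N+2)H_2'(\zeta_2+)>c_3-\frac{N+1}{N}c_1>0.\tag{15}$$

*Step 6: $H_3'$ jumps up.* Take $k=3$ and $n=N+2$. For $r$ just outside $[r_-,r_+]$ we have $z_3=\Omega_3(z_2)$. By (14) and the continuity of the labels,
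$$z_3(r_-)=\Omega_3(\zeta_2-)<\Omega_3(\zeta_2+)=z_3(r_+)=:\zeta_3 .$$
As $r$ runs through $[r_-,r_+]$, the label $z_3$ therefore covers a left neighborhood of $\zeta_3$, while $z_2$ stays equal to $\zeta_2$. Differentiating (11) with $z$ fixed gives
$$H_3'(\zeta_3-)=-\frac{v}{n+1},\qquad v=e^{(n+1)\zeta_2-n\zeta_3}.$$
By (11), both $v$ and $H_3$ are continuous at $\zeta_3$. On the right, (12) and (15) give
$$H_3'(\zeta_3+)=-\frac v{n+1}+\frac{c_3+nH_2'(\zeta_2+)}{(n-1)\,\Omega_3'(\zeta_2+)}>H_3'(\zeta_3-).$$
This contradicts (10) for player $4$ on the path that starts at time $r_+$. ∎
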